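# Sketch-and-Double-Lift: Linear Time Clustering at the Sharp Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming (SDP) recovers the clusters of a Gaussian mixture down to the information-theoretic threshold, but at a high computational cost. The sketch-and-lift (SL) method of Zhuang, Chen and Yang runs in linear time, and needs a separation that can exceed this threshold by a power of the sample size. We show that the trade-off is avoidable. For $n$ points in any dimension $p$, the proposed *sketch-and-double-lift* (SDL) algorithm achieves exact recovery at the threshold of the full SDP, with up to $K=c\log n$ clusters of possibly unequal sizes. It takes $O(Knp)$ operations, the cost of a constant number of Lloyd iterations, and only $O(np)$ operations for a wide range of growing $K$. We also prove that no method with a single lift can improve on the SL threshold, and we disprove the conjecture that multi-epoch SL attains the information-theoretic threshold.

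## 1 INTRODUCTION

Clustering asks for a partition of data into unknown groups, and the Gaussian mixture model (GMM) is its standard benchmark. Lloyd's algorithm and spectral clustering attain the optimal error exponent when the dimension is not too large (Lu and Zhou, 2016; Löffler et al., 2021). In arbitrary dimension, the sharp threshold for exact recovery was found by Ndaoud (2022) for two symmetric components; see also Abbe et al. (2022). Chen and Yang (2021) showed that the SDP relaxation of $K$-means (Peng and Wei, 2007) attains the threshold for $K$ components. To our knowledge, the strongest guarantee of this kind is due to Chen and Yang (2026), who allow unequal sizes and $K\le c\log n$. It requires solving an SDP over $n\times n$ matrices.

Sketching reduces this cost by solving the SDP on a subsample (Mixon and Xie, 2020; Clum et al., 2022). The SL method of Zhuang et al. (2022) clusters $m=\gamma n$ points and assigns the others to the nearest estimated centroid. Their main theorem gives exact recovery above a threshold $\bar\Delta_\gamma^2$, which in high dimension is about $\gamma^{-1/2}$ times the optimal threshold $\bar\Delta_*^2$. With their linear time choice $m=n^{2/7}$, this factor is $n^{5/14}$. They suggested that the loss is unavoidable with one epoch, and conjectured that averaging over many epochs removes it.

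In this paper, we attain $\bar\Delta_*^2$ in linear time. The sketch is asked only for a rough classifier. A first lift applies this classifier to the remaining data, and a second lift relabels each point against bias-corrected centroids of the other points. A randomized quantization of the data makes all the matrix computations run in linear time.

We then settle both questions raised by Zhuang et al. (2022). Every method with a single lift fails below $\bar\Delta_\gamma^2$, as they expected. Multi-epoch SL also fails below $\bar\Delta_\gamma^2$ in high dimension, so their conjecture is false.

Section 2 reviews the model and the known thresholds. Section 3 describes the algorithm, and Section 4 states the guarantees and lower bounds. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 Gaussian mixture model

Let $G_1^*,\dots,G_K^*$ be a partition of $[n]$ with $K\ge2$, and write $z_i=k$ for $i\in G_k^*$. We observe
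$$X_i=\mu_{z_i}+\epsilon_i,\qquad \epsilon_i\ \text{i.i.d. }N(0,\sigma^2I_p).$$
Put $n_k=|G_k^*|$, $\underline n=\min_kn_k$, $\Delta_{kl}=\|\mu_k-\mu_l\|$, $\Delta=\min_{k\ne l}\Delta_{kl}$ and $L=\lceil\log n\rceil$. Here $\|\cdot\|$ is the Euclidean or operator norm. *Exact recovery* means that the output equals the true partition.

The signal-to-noise ratio available from a fraction $\gamma\in(0,1]$ of the data is
$$\rho_{kl}(\gamma)=\frac{\Delta_{kl}^4}{\sigma^2\Delta_{kl}^2+\sigma^4p\,\gamma^{-1}(n_k^{-1}+n_l^{-1})},\qquad \rho(\gamma)=\min_{k\ne l}\rho_{kl}(\gamma).$$
It satisfies $\gamma\rho(1)\le\rho(\gamma)\le\rho(1)$. For equal cluster sizes, $\rho(\gamma)=8\log n$ exactly when $\Delta^2$ equals
$$\bar\Delta_\gamma^2=4\sigma^2\left(1+\sqrt{1+\frac{Kp}{\gamma n\log n}}\right)\log n,$$
and $\Delta^2\ge(1+\alpha)\bar\Delta_\gamma^2$ implies $\rho(\gamma)\ge8(1+\alpha)\log n$. We write $\bar\Delta_*^2=\bar\Delta_1^2$.

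### 2.2 SDP relaxed $K$-means

For a data matrix $V\in\mathbb R^{p\times m}$, the relaxation is
$$\max_W\ \langle V^\top V,W\rangle\quad\text{subject to } W\succeq0,\ \operatorname{tr}W=K,\ W\mathbf 1=\mathbf 1,\ W\ge0.\tag{1}$$
On the full data, it achieves exact recovery with probability tending to one if $\rho(1)\ge8(1+\alpha)\log n$ and $n/\underline n\le c_\alpha\log n$ (Chen and Yang, 2026, Theorem 3). For nearly equal sizes and $K\le\log n$, no estimator succeeds uniformly at squared separation $(1-\alpha)\bar\Delta_*^2$ (Chen and Yang, 2021).

### 2.3 Sketch-and-lift

SL solves (1) on a random subsample, runs $K$-means on the top $K$ eigenvectors of the solution, and lifts the labels by the nearest-centroid rule. Theorem 4.1 of Zhuang et al. (2022) assumes equal sizes, $K\lesssim\log m/\log\log m$ and $p\lesssim(m/K)^2$. It gives exact recovery with probability $1-C(\log m)^{-c}$ when $\Delta^2\ge(1+\alpha)\bar\Delta_\gamma^2$. Their bias-corrected and weighted variants relax the side conditions, but the threshold still depends on $\gamma$.

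*Multi-epoch SL* splits the data at random into $S=n/m$ blocks and clusters each block in this way. It matches the labels across blocks, averages the $S$ centroids of each label, and lifts using the averages. Their Conjecture 4.2 asserts that this method attains $\bar\Delta_*^2$.

## 3 PROPOSED LINEAR TIME ALGORITHM

### 3.1 Sketch-and-double-lift (SDL)

We begin with the intuition. SL needs $\rho(\gamma)>8\log n$ because the sketch must yield a classifier that makes no errors. A classifier with a small *proportion* of errors needs only $\rho(\gamma)\gtrsim n/\underline n$, and its labels give centroids based on almost all the data.

In high dimension, these centroids need two corrections. A point attracts any centroid that contains it, so we leave the point out. The squared distance to an average of $r$ points is inflated by about $p\sigma^2/r$, so we subtract this term.

The inputs are $K$, a sketch size $m$, an upper bound $\kappa\ge n/\underline n$ and an accuracy $\eta\in(0,1)$. A *sketch* is an index set $T=T_0\sqcup T_1\sqcup T_2$ with $|T_0|=K+1$, $|T_1|=m$ and $|T_2|=L^3$. We write $Y_I$ for the matrix with columns $(Y_i)_{i\in I}$. Ties are broken by index.

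> **Algorithm 1: One run of SDL with sketch $T$.**
>
> 1. (Quantize) Let $\hat\sigma^2=\min_{i\ne j\in T_0}\|X_i-X_j\|^2/(2p)$. If $p<L^2$, set $h=0$ and $Y_i=X_i$. Otherwise set $h=\eta\hat\sigma/4$ and, entrywise,
> $$Y_i=h\left(\lfloor X_i/h+u_i+u_i'\rfloor-1/2\right),$$
> where all $u_i,u_i'$ are independent and uniform on $[0,1]^p$. Put $\tau=p(\hat\sigma^2+h^2/4)$.
> 2. (Sketch) Run Algorithm 2 to get seeds $c_1,\dots,c_K$.
> 3. (First lift) For $j\in N:=[n]\setminus T$, set $\tilde z_j=\arg\min_k\|Y_j-c_k\|$.
> 4. (Second lift) For $i\in N$, let $\tilde n_k^{(i)}$ and $\bar Y_k^{(i)}$ be the number and the average of the points $Y_j$ with $j\in N\setminus\{i\}$ and $\tilde z_j=k$. Ignoring empty classes, set
> $$\hat z_i=\arg\min_k\left\{\|Y_i-\bar Y_k^{(i)}\|^2-\tau/\tilde n_k^{(i)}\right\}.$$
>
> **Output:** the labels $(\tilde z_i,\hat z_i)_{i\in N}$.

> **Algorithm 2: Subroutine for the seeds.**
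>
> 1. Let $V=Y_{T_1}$ and $B=V^\top V-\tau I_m$. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{m\times K}$. Compute $B^{3L}\Omega$ by repeated multiplication with $V$ and $V^\top$, and an orthonormal basis $Q$ of its range. Let $P$ be the orthogonal projector onto the range of $VQ$, stored as a basis.
> 2. Let $t=\lceil L^3/(8\kappa)\rceil$. Among $(PY_j)_{j\in T_2}$, discard the $t$ points that are farthest from their $t$-th nearest neighbor.
> 3. Take any remaining point as $c_1$. For $k=2,\dots,K$, take as $c_k$ the remaining point farthest from $\{c_1,\dots,c_{k-1}\}$.

One run labels only the points outside its sketch. The full SDL algorithm therefore draws two disjoint sketches $T,T'$ uniformly at random and runs Algorithm 1 with each. It matches every first-lift class of the second run to the first-lift class of the first run with which it overlaps most. It outputs $\hat z_i$ from the first run for $i\notin T$, and from the second run for $i\in T$.

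### 3.2 Fast products by quantization

We count real arithmetic operations, square roots, floors, comparisons, memory accesses and uniform or Gaussian draws at unit cost.

Quantization serves only to save time. On a group of about $c\log n$ coordinates, the $n$ quantized points display only $n^{1-c'}$ distinct patterns, wherever the centers lie. Processing each pattern once speeds up a matrix-vector product by a factor of order $\log n$ (Lemma A.3). This pays for the $3L$ power iterations, and also for the $K$ products in each lift.

The two uniform dithers make the variance of the quantization error exactly $h^2/4$ for every input. Hence the single scalar $\tau$ removes the bias, however large $p$ is.

**Remark 3.1 (Related work).** The components have precedents:

- Spectral projection for mixtures goes back to Vempala and Wang (2004). The power iteration and its analysis follow Halko et al. (2011), and farthest-first traversal is due to Gonzalez (1985).
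- Leave-one-out refinement is used by Gao et al. (2017) and, through a hollowed Gram matrix, by Ndaoud (2022). Bias-corrected margins appear in the dual certificates of Chen and Yang (2021, 2026).
- Achlioptas and McSherry (2007) use quantization to accelerate low-rank approximation. The variance property of our dither is classical (Gray and Stockham, 1993). Reusing patterns is the "Four Russians" or mailman technique (Arlazarov et al., 1970; Liberty and Zucker, 2009).

Among other fast methods, Ndaoud (2022) treats two symmetric components, with a spectral start and order $\log n$ full iterations. The low-rank method of Zhuang et al. (2024) has a local convergence guarantee for $p=O(\sqrt n\log n)$. The almost linear time algorithms of Diakonikolas et al. (2021) cover more general mixtures but do not give the sharp threshold. ∎

## 4 EXACT RECOVERY GUARANTEES

**Theorem 4.1 (Separation bound for exact recovery by SDL).** For every $\alpha>0$ there are positive constants $\eta,c,C,n_0$, depending only on $\alpha$, such that the following holds for all $n\ge n_0$ and $p\ge1$. Suppose that
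$$\rho(1)\ge8(1+\alpha)\log n,\qquad n/\underline n\le\kappa\le c\log n.$$
Run SDL with
$$m=\max\left\{L^3,\ \left\lceil C\min\left(\frac{\kappa n}{\log n},\ \frac{\kappa^2p}{\log^2n}\right)\right\rceil\right\}.\tag{2}$$
Then, with probability at least $1-n^{-c}$, SDL achieves exact recovery and uses $O(Knp)$ operations. If $p\ge L^2$, the count improves to $O(np+Kmp)$. The implied constants depend only on $\alpha$.

For equal sizes, the theorem applies whenever $\Delta^2\ge(1+\alpha)\bar\Delta_*^2$ and $K\le c\log n$. One may always take $\kappa=c\log n$, so the algorithm needs no knowledge of $\sigma$, the separations or the cluster sizes. For $p\ge L^2$, the running time is $O(np)$, the size of the input, if $K\kappa=O(\log n)$ or $p=O(n/\log n)$.

The table compares the guarantees for equal sizes.

| Method | Threshold | Order of $K$ allowed | Dimension | Computation |
|---|---|---|---|---|
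| SL (Zhuang et al., 2022) | $\bar\Delta_\gamma^2$ | $\log m/\log\log m$ | $p\lesssim(m/K)^2$ | $m\times m$ SDP and $O(Knp)$ |
| SDP (Chen and Yang, 2026) | $\bar\Delta_*^2$ | $\log n$ | any | $n\times n$ SDP |
| SDL | $\bar\Delta_*^2$ | $\log n$ | any | $O(Knp)$ or less |

Theorem 4.1 follows from a bound for individual labels, which also applies below the threshold.

**Theorem 4.2 (Error bound for SDL).** For every $\eta\in(0,1)$ there are constants $A\ge 8/\eta$, $c>0$ and $n_0$, depending only on $\eta$, with the following property. Let $n\ge n_0$ and $\gamma=m/n$, and suppose that
$$n/\underline n\le\kappa\le\log n,\qquad L^3\le m\le n/A,\qquad \rho(\gamma)\ge A\kappa.$$
Then there are an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-n^{-c}$ and a random permutation $\pi$ of $[K]$ such that
$$\mathbb P\big(\mathcal E\cap\{\pi(\hat z_i)=l\}\big)\le\exp\{-(1-\eta)\rho_{kl}(1)/8\}\qquad\text{for all }i\in G_k^*,\ l\ne k.$$
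On $\mathcal E$, SDL uses $O_\eta(np+Kmp)$ operations if $p\ge L^2$, and $O(Knp+KLmp)$ otherwise.

The sampling ratio enters the hypothesis but not the exponent. Since $\log K\le\eta\rho(1)/8$, Markov's inequality shows that the misclassified fraction is at most $e^{-(1-3\eta)\rho(1)/8}$ with probability at least $1-n^{-c}-e^{-\eta\rho(1)/8}$. Chen and Yang (2026) proved that the exponent $\rho(1)/8$ is minimax for comparable sizes. Their upper bound holds in expectation, for the full SDP, and assumes $\max_{k,l}\Delta_{kl}\lesssim\Delta$. Our bound holds in probability and needs no such assumption.

We next show that the second lift is necessary. A *single-lift method* draws a uniform subset $T$ of size $m$, or includes each index independently with probability $m/n$. It constructs a measurable rule $f:\mathbb R^p\to[K]$ from $(X_j,z_j)_{j\in T}$ and independent randomness, and labels each $i\notin T$ by $f(X_i)$. The class contains SL and bias-corrected SL, and it even allows access to the true labels of the sketch.

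**Theorem 4.3 (Separation lower bound for a single lift).** Fix $\alpha\in(0,1)$. Suppose that the cluster sizes are equal, $K\le\log n$ and $L^3\le m=\gamma n\le n/2$. For every $p$ and every single-lift method, there are centers with $\Delta^2\ge(1-\alpha)\bar\Delta_\gamma^2$ for which the probability of exact recovery is $o(1)$ as $n\to\infty$.

Averaging over epochs does not replace the second lift.

**Theorem 4.4 (Failure of multi-epoch SL).** Fix $\alpha\in(0,1)$. Let $K=2$, $n_1=n_2$, $m\ge L^3$, and let $S=n/m=1/\gamma\ge2$ be an integer. Suppose that
$$\frac{\gamma p}{n\log n}\to\infty,\qquad \Delta^2=(1-\alpha)\bar\Delta_\gamma^2.$$
Let the $K$-means step on the eigenvectors be solved exactly or to within a fixed factor. Then multi-epoch SL achieves exact recovery with probability $o(1)$, however the labels are matched across blocks.

In this regime $\bar\Delta_\gamma^2\sim\sqrt S\,\bar\Delta_*^2$, so the conjecture fails for every $S\ge2$. For example, with $\gamma=1/10$ and $p=nL^2$, the method fails at $\Delta^2=(3+o(1))\bar\Delta_*^2$. This example satisfies the dimension constraint in the SL theorem.

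The cause is that a point mislabeled in its block pulls the wrong centroid toward itself. Lederman et al. (2026) established this persistence effect for Lloyd's algorithm. We combine it with a sharp lower bound for the errors within blocks.

## References

Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* 50.

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *J. ACM* 54.

Arlazarov, V., Dinic, E., Kronrod, M. and Faradzev, I. (1970). On economical construction of the transitive closure of a directed graph. *Dokl. Akad. Nauk SSSR* 194.

Bentley, J. and Sedgewick, R. (1997). Fast algorithms for sorting and searching strings. *SODA*.

Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

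Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* 67.

Clum, C., Mixon, D., Villar, S. and Xie, K. (2022). Sketch-and-solve approaches to $k$-means clustering by semidefinite programming. arXiv:2211.15744.

Diakonikolas, I., Kane, D., Kongsgaard, D., Li, J. and Tian, K. (2021). Clustering mixture models in almost-linear time via list-decodable mean estimation. arXiv:2106.08537.

Gao, C., Ma, Z., Zhang, A. and Zhou, H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

Gonzalez, T. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38.

Gray, R. and Stockham, T. (1993). Dithered quantizers. *IEEE Trans. Inform. Theory* 39.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Rev.* 53.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

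Lederman, R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Liberty, E. and Zucker, S. (2009). The mailman algorithm: a note on matrix-vector multiplication. *Inform. Process. Lett.* 109.

Löffler, M., Zhang, A. and Zhou, H. (2021). Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.* 49.

Lu, Y. and Zhou, H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Mixon, D. and Xie, K. (2020). Sketching semidefinite programs for faster clustering. Preprint.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Peng, J. and Wei, Y. (2007). Approximating $K$-means-type clustering via semidefinite programming. *SIAM J. Optim.* 18.

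Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *J. Comput. System Sci.* 68.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhuang, Y., Chen, X. and Yang, Y. (2022). Sketch-and-lift: scalable subsampled semidefinite program for $K$-means clustering. *AISTATS*. arXiv:2201.08226.

Zhuang, Y., Chen, X., Yang, Y. and Zhang, R. (2024). Statistically optimal $K$-means clustering via nonnegative low-rank semidefinite programming. *ICLR*.

## A PROOF OF MAIN RESULTS

By scaling we take $\sigma=1$, and we assume that $n$ is large. The letters $C,c$ denote positive absolute constants that may change from line to line, while $c_\eta>0$ may depend on $\eta$.

### A.1 Auxiliary lemmas

The lemmas concern one run of Algorithm 1 with a fixed sketch, under the assumptions of Theorem 4.2. Note that $K\le\kappa\le L$. Put $\xi_i=Y_i-\mu_{z_i}$ and $s^2=1+h^2/4$.

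**Lemma A.1 (Quantized noise).** With probability $1-O(1/n)$,
$$|\tau-ps^2|\le C(\sqrt{pL}+L),\qquad\text{and}\qquad \eta/8\le h\le\eta/2\ \text{ if }p\ge L^2.\tag{3}$$
Given $X_{T_0}$, all entries of $(\xi_i)_{i\notin T_0}$ are independent, with mean zero and variance $s^2$. Moreover,
$$\mathbb Ee^{\langle v,\xi_i\rangle}\le e^{(1+h^2)\|v\|^2/2}\quad\text{for all }v\in\mathbb R^p.\tag{4}$$

*Proof.* Each $\|X_i-X_j\|^2/2$ stochastically dominates $\chi^2_p$. At least one pair in $T_0$ lies in a common cluster, and for that pair the law is exactly $\chi_p^2$. The bound $\mathbb P(|\chi_p^2-p|>2\sqrt{px}+2x)\le2e^{-x}$ (Laurent and Massart, 2000), with $x=2L$, gives $|p\hat\sigma^2-p|\le C(\sqrt{pL}+L)$. This implies (3).

The remaining claims are immediate if $h=0$, so let $h>0$. For real $y$ and uniform $u'$, the variable $\lfloor y+u'\rfloor$ has mean $y$ and variance $\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. For fixed $x$ and uniform $u$, the variable $\{x+u\}$ is uniform. Hence $\lfloor x+u+u'\rfloor$ has mean $x+1/2$ and variance $1/6+1/12=1/4$. It takes values in an interval of length 2.

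Thus, given the data, each entry of $Y_i-X_i$ is centered, has variance $h^2/4$, and has moment generating function at most $e^{h^2y^2/2}$ at $y$, by Hoeffding's lemma. Integrating over $\epsilon_i$ proves the claims. ∎

From now on we condition on $X_{T_0}$ satisfying (3). Let $\Pi$ be the orthogonal projector onto the span of the centers. Let $\Xi_I$ have columns $(\xi_i)_{i\in I}$, and put $E_I=(I_p-\Pi)\Xi_I$.

**Lemma A.2 (Noise matrices).** With probability $1-O(1/n)$, for both $I=T_1$ and $I=N$,
$$\|\Pi\Xi_I\|^2\le C|I|,\qquad \|E_I^\top E_I-\tau I_{|I|}\|\le C\big(\sqrt{p|I|}+|I|\big).$$

*Proof.* We use Theorem 4.6.1 of Vershynin (2018). Suppose that an $a\times b$ matrix $\Gamma$ has independent, centered, isotropic rows with sub-Gaussian norms bounded by an absolute constant. Then, with probability at least $1-2e^{-x^2}$, the square roots of all eigenvalues of $\Gamma^\top\Gamma$ lie within $C(\sqrt b+x)$ of $\sqrt a$.

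Take $x=\sqrt{|I|}$. Applied to $\Xi_I^\top U/s$, where $U$ is an orthonormal basis of the range of $\Pi$, the theorem gives the first bound. Applied to $\Xi_I/s$, it gives
$$\|\Xi_I^\top\Xi_I-ps^2I_{|I|}\|\le C\big(\sqrt{p|I|}+|I|\big).\tag{5}$$
The second bound follows from (3) and $E_I^\top E_I=\Xi_I^\top\Xi_I-\Xi_I^\top\Pi\Xi_I$. ∎

**Lemma A.3 (Fast products).** Let $p\ge L^2$. With probability at least $1-n^{-c_\eta}$, the following holds after $O_\eta(np)$ preprocessing operations. For every $I\subset[n]\setminus T_0$, the matrices $Y_I$ and $Y_I^\top$ can be applied to any vector in $O_\eta(|I|p/L+np/L^2)$ operations.

*Proof.* Let $b=\lfloor\log n/(2\log(110/\eta))\rfloor$, and divide the coordinates into $\lceil p/b\rceil$ groups of size at most $b$. The restriction of $Y_i$ to a group $J$ is its *pattern* on $J$.

By Gaussian concentration, $\|\epsilon_{i,J}\|_1\le2b$ with probability at least $1-e^{-b/2}$. In that case the integer vector $Y_{i,J}/h+1/2$ is within $\ell_1$ distance $2b/h+3b\le19b/\eta$ of $\lfloor\mu_{z_i,J}/h\rfloor$. The number of integer vectors in this ball is at most
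$$2^b\binom{\lfloor19b/\eta\rfloor+b}{b}\le(110/\eta)^b\le\sqrt n.$$
So the expected number of distinct patterns on $J$ is at most $K\sqrt n+ne^{-b/2}$. By Markov's inequality, the distinct patterns of all groups together have at most $np/L^2$ entries, with probability at least $1-n^{-c_\eta}$.

To identify equal patterns, split the points three ways at the median of the current coordinate, and advance the coordinate in the middle part (Bentley and Sedgewick, 1997). Whenever a point takes part in a split, either its subproblem halves or its coordinate advances. The cost is $O(n(b+L))$ per group, hence $O_\eta(np)$ in total. Store a pointer from each point to its pattern in each group.

To compute $Y_I^\top v$, multiply each distinct pattern by the corresponding part of $v$. Then add $\lceil p/b\rceil$ stored numbers for each $i\in I$. To compute $Y_Iw$, add up the weights $w_i$ belonging to each pattern, and form the weighted sum of the patterns in each group. Both procedures have the stated cost. ∎

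### A.2 Proof outline for Theorem 4.2

Step 1 records the consequences of the assumptions. Step 2 shows that the projection $P$ retains squared separation of order $\rho_{kl}(\gamma)$ between every pair of centers. It uses no eigengap and no upper bound on the separations. Step 3 deduces that the first lift makes few errors, even when each error is weighted by the squared distance between the two centers involved.

Step 4 treats the second lift. The centroids used for point $i$ are independent of $\xi_i$, so one sub-Gaussian tail bound gives the exponent. Step 5 combines the two runs and counts operations.

Put $\varepsilon=A^{-1/2}$, which we take sufficiently small in terms of $\eta$. The event $\mathcal E$ is the intersection, over both runs, of the high probability events in Lemmas A.1–A.3 and Steps 1–3.

### A.3 Proof of Theorem 4.2

**Step 1: reduction to a representative sketch.** By the Chernoff bound for sampling without replacement, with probability at least $1-3Ke^{-cL^2}$, all $k$ satisfy
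$$|T_1\cap G_k^*|\ge\frac{\gamma n_k}2,\qquad|T_2\cap G_k^*|\ge\frac{L^3}{2\kappa},\qquad|T\cap G_k^*|\le6\gamma n_k.\tag{6}$$
We condition on two sketches with this property and analyze one run.

Put $n_{kl}=\min(n_k,n_l)$. The assumption $\rho(\gamma)\ge A\kappa$ gives $\Delta_{kl}^2\ge A\kappa$ and $\gamma n_{kl}\Delta_{kl}^4\ge A\kappa p$. Since $\kappa n_{kl}\ge n$, it follows that
$$\kappa\le\varepsilon^2\Delta^2,\qquad\sqrt{gnp}+gn\le2\varepsilon\,g\,n_{kl}\Delta_{kl}^2\quad\text{for }g\in\{\gamma,1\}.\tag{7}$$

Let $(k_0,l_0)$ be a pair at distance $\Delta$. Then $n_k^{-1}+n_l^{-1}\le\kappa(n_{k_0}^{-1}+n_{l_0}^{-1})$ and $\Delta_{kl}\ge\Delta$, so
$$\frac{\rho_{kl}(\gamma)}{\Delta_{kl}^2}\ge\frac{\rho_{k_0l_0}(\gamma)}{\kappa\Delta^2}\ge\frac A{\Delta^2}.\tag{8}$$

**Step 2: separation after projection.** Write $V=Z+E$, where $E=E_{T_1}$, $Z=M+\Pi\Xi_{T_1}$, and $M$ has columns $(\mu_{z_j})_{j\in T_1}$. By Lemma A.2, there is $\nu=C(\sqrt{mp}+m)$ that bounds both $\|\Pi\Xi_{T_1}\|^2$ and $\|E^\top E-\tau I_m\|$. Since $Z^\top E=0$,
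$$B=Z^\top Z+(E^\top E-\tau I_m).$$
The first term has rank at most $K$. Therefore all but $K$ eigenvalues of $B$ have absolute value at most $\nu$.

Express $\Omega$ in an eigenbasis of $B$. Let $\Omega_1$ consist of the $K$ rows for the largest absolute eigenvalues, and let $\Omega_2$ consist of the others. Both are standard Gaussian given $B$. With probability $1-O(K/n)$,
$$\|\Omega_1^{-1}\|\le n^2,\qquad\|\Omega_2\|\le n/2.$$
For the first bound, $\|\Omega_1^{-1}\|_F^2$ is the sum of the inverse squared distances from each row to the span of the other rows, and each distance has law $|N(0,1)|$. The second bound is Markov's inequality for $\|\Omega_2\|_F^2$.

Let $x$ be a unit vector orthogonal to the range of $Q$, and write $B^{3L}x=(y_1,y_2)$ in the same basis. Then $\|y_2\|\le\nu^{3L}$ and $\Omega_1^\top y_1+\Omega_2^\top y_2=0$. Hence $\|B^{3L}x\|\le n^3\nu^{3L}$, and Jensen's inequality gives
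$$\|Bx\|\le\|B^{3L}x\|^{1/(3L)}\le3\nu.$$
It follows that $\|Zx\|^2\le4\nu$ for all such $x$. Thus
$$\Sigma:=ZQQ^\top Z^\top\succeq ZZ^\top-4\nu I_p.$$

Fix $k\ne l$, and put $\theta=\mu_k-\mu_l$ and $\lambda=\gamma n_{kl}\|\theta\|^2$. We have $ZZ^\top\succeq\frac12MM^\top-\nu I_p$. By (6), $MM^\top\succeq\frac14\gamma n_{kl}\theta\theta^\top$. Consequently,
$$\Sigma\succeq\tfrac18\gamma n_{kl}\theta\theta^\top-5\nu I_p.$$

Set $\Lambda=\tau+6\nu$, so that $\|E\|^2\le\Lambda$. By (3) and (7), $5\nu\le\lambda/16$ and $\Lambda\le C(p+m)\le C(p+\lambda)$. For every $a$, the vectors $\theta-ZQa$ and $EQa$ are orthogonal. Therefore
$$\begin{aligned}
\|(I_p-P)\theta\|^2&=\min_a\|\theta-VQa\|^2\le\min_a\left\{\|\theta-ZQa\|^2+\Lambda\|a\|^2\right\}\\
&=\Lambda\,\theta^\top(\Sigma+\Lambda I_p)^{-1}\theta\le\frac{\Lambda\|\theta\|^2}{\Lambda+\lambda/16}.
\end{aligned}$$
The last inequality holds because inversion reverses the order of positive definite matrices. We conclude that
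$$D_{kl}^2:=\|P(\mu_k-\mu_l)\|^2\ge\frac{c\,\lambda\|\theta\|^2}{\lambda+p}\ge c\,\rho_{kl}(\gamma).\tag{9}$$

**Step 3: the seeds and the first lift.** Condition also on $V$ and $\Omega$. The vectors $\xi_j$ with $j\in T_2\cup N$ remain independent, and $P$ has rank at most $K$. Put $R^2=160\kappa$. A $1/2$-net of the unit sphere in the range of $P$, together with (4), gives
$$\mathbb P(\|P\xi_j\|>x)\le5^Ke^{-x^2/16}\le e^{-x^2/32}\quad\text{for }x\ge R.\tag{10}$$
By (9), all $D_{kl}$ exceed $12R$ when $A$ is large.

Call $j\in T_2$ *bad* if $\|P\xi_j\|>R$, and *good* otherwise. A point is bad with probability at most $e^{-5\kappa}\le1/(16\kappa)$. So fewer than $t$ points are bad, with probability at least $1-e^{-cL^2}$. By (6), every cluster then has more than $2t$ good points.

After projection, each good point has at least $t$ neighbors within distance $2R$. Fewer than $t$ points lack this property, so all such points are discarded. Every remaining point therefore has a good neighbor within distance $2R$, and lies within $3R$ of some $P\mu_k$. Every cluster also retains a good point.

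The remaining points thus form $K$ nonempty groups of diameter at most $6R$, at mutual distances greater than $6R$. Farthest-first traversal selects one point from each group. We relabel the seeds so that
$$\|c_k-P\mu_k\|\le3R\quad\text{for all }k.$$
This relabeling does not depend on $Y_N$. For the first run, it defines $\pi$.

Since the seeds lie in the range of $P$, the seed nearest to $Y_j$ is also nearest to $PY_j$. If $z_j=k$ and $\tilde z_j=l\ne k$, the triangle inequality gives $D_{kl}\le2\|P\xi_j\|+6R$. Hence $\|P\xi_j\|\ge D_{kl}/4>R$. Put $U_j=\|P\xi_j\|^2\,\mathbb 1\{\|P\xi_j\|>R\}$. By (8) and (9),
$$\|\mu_{z_j}-\mu_{\tilde z_j}\|^2\le C\varepsilon^2\Delta^2U_j\quad\text{for all }j\in N.$$
Integrating (10) gives $\mathbb EU_j^2\le Ce^{-R^2/64}\le C/\kappa^2$. By Chebyshev's inequality, $\sum_{j\in N}U_j\le Cn/\kappa\le C\underline n$ with probability at least $1-1/n$. Every nonzero distance between centers is at least $\Delta$, so
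$$\#\{j\in N:\tilde z_j\ne z_j\}\le C\varepsilon^2\underline n,\qquad\sum_{j\in N}\|\mu_{z_j}-\mu_{\tilde z_j}\|\le C\varepsilon^2\underline n\,\Delta.\tag{11}$$

**Step 4: the second lift.** Fix $i\in N\cap G_k^*$ and $l\ne k$, and keep $\theta=\mu_k-\mu_l$. We omit the superscript $(i)$. The following estimates are deterministic on $\mathcal E$.

By (6), (11) and $\gamma\le\varepsilon^2$, we have $\tilde n_a\ge(1-C\varepsilon^2)n_a$ for every $a$. Write $\bar Y_a=Y_Nw_a$, where $w_a$ is the vector of averaging weights. These vectors have disjoint supports, and $\|w_a\|^2=1/\tilde n_a$.

Put $e_a=\bar Y_a-\mu_a$. By (11), Lemma A.2 and (7),
$$\|\Pi e_a\|\le C\varepsilon^2\Delta+\|\Pi\Xi_N\|\,\|w_a\|\le C\varepsilon^2\Delta+C\sqrt\kappa\le C\varepsilon\Delta.$$
Also $(I_p-\Pi)e_a=E_Nw_a$. Lemma A.2 and (7) therefore give, for $a,b\in\{k,l\}$,
$$|\langle\theta,e_a\rangle|\le C\varepsilon\|\theta\|^2,\qquad\left|\langle e_a,e_b\rangle-\frac{\tau\,\mathbb 1\{a=b\}}{\tilde n_a}\right|\le C\varepsilon\|\theta\|^2.\tag{12}$$

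The score of label $l$ minus the score of label $k$ equals $d+2\langle\xi_i,v\rangle$, where $v=\theta+e_k-e_l$ and
$$d=\|\theta\|^2-2\langle\theta,e_l\rangle+\left(\|e_l\|^2-\frac\tau{\tilde n_l}\right)-\left(\|e_k\|^2-\frac\tau{\tilde n_k}\right).$$
By (3) and (7), $|\tau-ps^2|/n_{kl}\le C\varepsilon\|\theta\|^2$. Together with (12), this yields
$$d\ge(1-C\varepsilon)\|\theta\|^2,\qquad\|v\|^2\le(1+C\varepsilon)s^2\left\{\|\theta\|^2+p(n_k^{-1}+n_l^{-1})\right\}.\tag{13}$$

Now condition on the sketch data, $\Omega$ and $(Y_j)_{j\in N\setminus\{i\}}$. This fixes $d$ and $v$, because each $\tilde z_j$ depends only on $Y_j$ and the seeds. It leaves the law of $\xi_i$ unchanged. The event $\mathcal E$ can occur only if (13) holds, and in that case (4) gives
$$\mathbb P(d+2\langle\xi_i,v\rangle\le0)\le\exp\left\{-\frac{d^2}{8(1+h^2)\|v\|^2}\right\}\le\exp\left\{-\frac{(1-C\varepsilon)\rho_{kl}(1)}{8s^2(1+h^2)}\right\}.$$
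Since $h\le\eta/2$, we have $s^2(1+h^2)\le1+\eta/2$. For small $\varepsilon$, the right side is at most $e^{-(1-\eta)\rho_{kl}(1)/8}$. Taking expectations proves the error bound for this run.

**Step 5: combining the runs and counting operations.** Each cluster has at least $(1-12\gamma)n_k$ points outside $T\cup T'$. By (11), at most $C\varepsilon^2\underline n$ of these points are mislabeled by either first lift. Matching by largest overlap is therefore correct on $\mathcal E$, and the error bound holds for all $i\in[n]$.

Algorithm 2 uses $O(KL)$ products with $V$ or $V^\top$. The first lift uses $K$ products with $Y_N^\top$. For the second lift, compute the class sums $F_k=\sum_{j\in N:\tilde z_j=k}Y_j$ and all norms $\|Y_i\|^2$, $\|F_k\|^2$ in $O(np)$ operations. Another $K$ products give all $\langle Y_i,F_k\rangle$. Each score then costs $O(1)$, because $\tilde n_k^{(i)}\bar Y_k^{(i)}$ is either $F_k$ or $F_k-Y_i$.

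All other work, including orthonormalization and seed selection, costs
$$O\big(np+Kn+KLm+K^2p+KL^3p+L^7\big).$$
If $p\ge L^2$, Lemma A.3 and $K\le L$ give a total of $O_\eta(np+Kmp)$. Otherwise, direct multiplication gives $O(Knp+KLmp)$. ∎

### A.4 Proof of Theorem 4.1

Choose $\eta$ with $(1-\eta)(1+\alpha)=1+\alpha/2$, and let $A$ be as in Theorem 4.2. Use $A$ as the constant in (2), and require $\kappa\le\log n/(2A^2)$. Then $L^3\le m\le n/A$.

We have $\rho(\gamma)\ge\gamma\rho(1)\ge8(m/n)\log n$. Since $\Delta^2\ge8\log n$ and $n_k\ge n/\kappa$, we also have
$$\rho(\gamma)\ge\min\left\{4\log n,\ \frac{16m\log^2n}{\kappa p}\right\}.$$
Whichever term attains the minimum in (2), one of these bounds gives $\rho(\gamma)\ge A\kappa$. By Theorem 4.2 and a union bound, the failure probability is at most $n^{-c_\eta}+Kn^{-\alpha/2}$.

For $p\ge L^2$, the operation count is $O(np+Kmp)=O(Knp)$. For $p<L^2$, we have $m=L^3$, and the count is again $O(Knp)$. ∎

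### A.5 Proof of Theorem 4.3

We compare with supervised classification under a Gaussian prior, following the approach of Ndaoud (2022) and Chen and Yang (2021). Let $\Phi$ be the standard normal distribution function. Put $\Delta_0^2=(1-\alpha)\bar\Delta_\gamma^2$, so that
$$\frac{\Delta_0^4}{\Delta_0^2+2Kp/m}\le8(1-\alpha)\log n.$$

**Step 1: the posterior of two centers.** Fix $\delta>0$ small in terms of $\alpha$, and put $r=\lceil(1+\delta)m/K\rceil\ge L^2$. With probability $1-o(1)$, each of the first two clusters has at most $r$ points in $T$ and at least $n/(3K)$ points outside $T$. Condition on such a set $T$. Reveal additional independent labeled observations so that each of these two clusters has exactly $r$.

If $p\ge L$, draw $\mu_1,\mu_2$ independently from $N(0,\omega I_p)$, where $2p\omega=(1+\delta)\Delta_0^2$. Their posterior laws are $N(\hat\mu_k,vI_p)$ with $v\le1/r$, and
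$$\hat\mu_1-\hat\mu_2\sim N\left(0,\frac{2\omega^2}{\omega+1/r}I_p\right).$$
With probability $1-o(1)$, the squared norm of this difference is at most $(1+\delta)(2p\omega)^2/(2p\omega+2p/r)$. For small $\delta$, this gives
$$\|\hat\mu_1-\hat\mu_2\|\le2x_0,\qquad x_0:=\sqrt{2(1-\alpha/2)\log n}.\tag{14}$$

If $p<L$, then $\bar\Delta_\gamma^2=(8+o(1))\log n$. Take $\mu_1,\mu_2$ to be fixed points at distance $\Delta_0$. Then (14) holds with $\hat\mu_k=\mu_k$ and $v=0$.

In both cases, fix the other centers far enough away that $\Delta\ge\Delta_0$ with prior probability $1-o(1)$.

**Step 2: errors outside the sketch.** Condition on the revealed data, satisfying (14), and on $f$. For a label $a$ and $\epsilon\sim N(0,I_p)$, define
$$q_1(\mu)=\mathbb P(f(\mu+\epsilon)\ne a),\qquad q_2(\mu)=\mathbb P(f(\mu+\epsilon)=a).$$
The posterior means of $q_1(\mu_1)$ and $q_2(\mu_2)$ are the two error probabilities of a test between $N(\hat\mu_1,(1+v)I_p)$ and $N(\hat\mu_2,(1+v)I_p)$. Their sum is at least $2\Phi(-x_0)$. Choose $k$ for which the mean is at least $\Phi(-x_0)$.

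We show that $q_k(\mu_k)\ge n^{-1+\alpha/4}$ with posterior probability at least $1-2e^{-r/2}$. This is clear if $q_k\equiv1$. Otherwise $\Phi^{-1}\circ q_k$ is finite, and it is 1-Lipschitz by the Neyman–Pearson lemma for two Gaussian shifts. By Gaussian concentration, $\Phi^{-1}(q_k(\mu_k))$ is within 1 of its posterior median $M$, except with probability $2e^{-r/2}$. Hence
$$\Phi(M+1)+2e^{-r/2}\ge\Phi(-x_0).$$
As $r\ge L^2$, this forces $M\ge-x_0-2$. So $q_k(\mu_k)\ge\Phi(-x_0-3)\ge n^{-1+\alpha/4}$ with the claimed probability.

Exact recovery requires a label $a$ that $f$ assigns to all of $G_1^*\setminus T$ and to none of $G_2^*\setminus T$. These observations are independent given the centers. A union bound over $a$ shows that the conditional probability of exact recovery is at most
$$K\left\{2e^{-r/2}+\exp\big(-n^{\alpha/4}/(3K)\big)\right\}=o(1).$$
The prior is concentrated on $\{\Delta\ge\Delta_0\}$, so some choice of centers in this set has success probability $o(1)$. ∎

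### A.6 Proof of Theorem 4.4

The method is translation invariant, so write $X_i=z_i\mu+\epsilon_i$, now with $z_i\in\{\pm1\}$. Put $\lambda=\sqrt{2mp\log n}$. The assumptions give
$$m\|\mu\|^2=(1-\alpha+o(1))\lambda,\qquad\log n\ll\|\mu\|^2\ll p/n.\tag{15}$$

With probability $1-o(1)$, each block contains $(1+o(1))m/2$ points of each sign. Also, by (5) for Gaussian noise and a $\chi^2$ bound on the cross terms,
$$\left\|X_I^\top X_I-pI_{|I|}-\|\mu\|^2z_Iz_I^\top\right\|\le C\big(|I|\,\|\mu\|+\sqrt{|I|p}+|I|\big)\tag{16}$$
for every block $I$ and for $I=[n]$, with probability $1-o(1)$. Steps 1 and 2 take place on these events. All $o(\cdot)$ terms are uniform over the blocks.

**Step 1: each block is split almost evenly.** Fix a block $I$. Let $u$ be the unit vector obtained by centering and normalizing $z_I$. The true membership matrix is $\mathbf 1\mathbf 1^\top/m+uu^\top$. Any solution of (1) has the form $\mathbf 1\mathbf 1^\top/m+W_0$, with $W_0\succeq0$, $W_0\mathbf 1=0$ and $\operatorname{tr}W_0=1$.

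The right side of (16) is $o(m\|\mu\|^2)$. Comparing the two objective values gives
$$(1-o(1))\,m\|\mu\|^2\,(1-u^\top W_0u)\le o(m\|\mu\|^2).$$
Thus $\|W_0-uu^\top\|_F^2\le2-2u^\top W_0u=o(1)$. The top two eigenvectors of the solution therefore span $\mathbf 1$ and a unit vector $\hat u\perp\mathbf 1$ with $\|\hat u-u\|=o(1)$.

Clustering their rows is the same as clustering the entries of $\hat u$. Let $\tilde u$ be the two-valued fitted vector from that step. Since $u$ is also two-valued, the approximation guarantee gives $\|\tilde u-\hat u\|=O(\|u-\hat u\|)=o(1)$. The entries of $u$ are $(1+o(1))z_i/\sqrt m$, so $\tilde u_i$ has sign $z_i$ for all but $o(m)$ indices. Both estimated parts thus have size $(1+o(1))m/2$.

**Step 2: the lift cannot repair all block errors.** Let $\hat z\in\{\pm1\}^n$ be the block labels after matching. Write the averaged centroids as $Xw^+$ and $Xw^-$, and put $w=w^+-w^-$. Then $w_i=\hat z_i/(Sm_i)$, where $m_i$ is the size of the estimated part containing $i$. By Step 1,
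$$w_i=(2+o(1))\hat z_i/n,\qquad\|w^\pm\|^2=(2+o(1))/n.$$

Put $H=X^\top X-pI_n$. By (15) and (16), $\|H\|=o(p)$. Hence
$$\|X_i-Xw^-\|^2-\|X_i-Xw^+\|^2=\frac{4p}n\hat z_i+2(Hw)_i+o(p/n).\tag{17}$$

Define $w^*$ in the same way as $w$, using the true labels. It is independent of the noise, and $|w_j^*|\le3/n$. Write
$$(Hw^*)_i=\Big\langle X_i,\sum_{j\ne i}w_j^*X_j\Big\rangle+w_i^*(\|X_i\|^2-p).$$
The two vectors in the inner product are independent. Gaussian and $\chi^2$ tail bounds give, with probability $1-o(1)$,
$$\|Hw^*\|_\infty\le C\left(\|\mu\|^2+\|\mu\|\sqrt{\log n}+\sqrt{p\log n/n}\right)=o(p/n).$$

Suppose that the method succeeds, and choose the global sign so that its output is $z$. Let $e_s$ count the indices in block $s$ with $\hat z_i\ne z_i$, and put $e=\sum_se_s$. At these indices, $|w_i-w_i^*|\le C/n$. At the other indices of block $s$, $|w_i-w_i^*|\le Ce_s/(nm)$. Since $e_s\le m$, we get $\|w-w^*\|^2\le Ce/n^2$.

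The lift must reverse all $e$ wrong labels. By (17), each such index satisfies $|(H(w-w^*))_i|\ge p/n$. Therefore
$$e\,p^2/n^2\le\|H\|^2\|w-w^*\|^2\le o(1)\cdot e\,p^2/n^2,$$
which forces $e=0$. Outside an event of probability $o(1)$, success thus requires exact recovery in every block.

**Step 3: some block contains an error.** First let the signs $z_i$ be independent and uniform. We show that all blocks are recovered with probability $O(n^{-2})$. Conditioning on $\sum_iz_i=0$, an event of probability at least $cn^{-1/2}$, then gives the result for equal sizes and random blocks.

The blocks are independent. The block estimator depends only on the Gram matrix, so its success probability is unchanged if $\mu$ is drawn uniformly from its sphere. Under this prior, the posterior probability of a labeling $z'$ of the block is strictly increasing in $\|\sum_iz_i'X_i\|$.

Put $\zeta_i=z_iX_i$. Flipping the true sign at $i$ increases this norm when
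$$\Big\langle\zeta_i,\sum_{j\ne i}\zeta_j\Big\rangle<0,\tag{18}$$
where the sum is over the block of $i$. In that case the Bayes optimal estimator fails. So the success probability in a block is at most the probability that no index in it satisfies (18). By rotation invariance and independence of the blocks, it suffices to show for fixed $\mu$ that some $i\in[n]$ satisfies (18) with probability $1-O(n^{-2})$.

The $\zeta_i$ are independent $N(\mu,I_p)$ vectors. By (15), a sum $U$ of $k\le m$ of them satisfies
$$\|U\|=(1+o(1))\sqrt{kp},\qquad\langle\mu,U\rangle\le k\|\mu\|^2+o(\lambda)\tag{19}$$
with probability $1-O(n^{-3})$. If $\zeta_i$ is not a term of $U$, then $\langle\zeta_i,U\rangle\sim N(\langle\mu,U\rangle,\|U\|^2)$ given $U$.

In each block $s$, fix a set $J_s$ of $\lceil m/L\rceil$ indices. By (19) and a Gaussian tail bound, with probability $1-O(n^{-2})$,
$$\Big\langle\zeta_i,\sum_{j\in J_s\setminus\{i\}}\zeta_j\Big\rangle\le|J_s|\,\|\mu\|^2+o(\lambda)+C\sqrt{|J_s|\,p\log n}=o(\lambda)\tag{20}$$
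for all $s$ and all $i\in J_s$.

Let $U_s$ be the sum over the rest of block $s$. Condition on all the $U_s$, which satisfy (19) with probability $1-O(n^{-2})$. The events $\{\langle\zeta_i,U_s\rangle<-\alpha\lambda/4\}$, for $i\in J_s$ and $s\in[S]$, are then independent. By (15) and (19), each has probability at least
$$\Phi\left(-(1-3\alpha/4+o(1))\sqrt{2\log n}\right)\ge n^{-1+\alpha/2}.$$
There are at least $n/L$ such events, so one occurs except with probability $\exp(-n^{\alpha/2}/L)$. Together with (20), it implies (18). ∎
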